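\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Too Cold to Sample: A Lower Bound for Successive Moreau Envelopes in Total Variation Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion at absolute zero (DAZ) is Langevin sampling along Moreau envelopes with decreasing parameter, which permits large early steps. We show that for total variation denoising with noise level $\sigma$ and weight $\lambda$ there are simple data on which these steps save at most a constant factor. For large $\sigma\lambda$ and an image of width of order $\sigma\lambda$ showing one noisy edge, DAZ needs $\Omega(\sigma^2\lambda^2)$ steps to find the posterior mean up to a small multiple of $\sigma$ per pixel. This holds from standard initializations, for every deterministic nonincreasing schedule and all step sizes in the classical stable range that stay a fixed factor below twice the Moreau parameter. A single fixed Moreau parameter attains the same order. The Moreau envelope is the zero-temperature limit of the diffusion potential, and on a chain we extend the lower bound to every temperature $T<1$, with data and accuracy depending on $T$. At $T=1$ a number of steps independent of $\sigma\lambda$ suffices on the same data.
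\end{abstract}

\section{Introduction}
We study how fast annealed Langevin methods can sample the TV-L2 posterior
\begin{equation}\label{eq:model}
\pi(x)\propto e^{-U(x)},\qquad U=F+G,\qquad F(x)=\frac{|x-y|^2}{2\sigma^2},\qquad G(x)=\lambda\sum_{i\sim i'}|x_i-x_{i'}|.
\end{equation}
The sum runs over neighboring pixels of a grid with $N$ columns and $N'\geq1$ rows, and $d=NN'$. The case $N'=1$ is a chain. Habring, Falk and Pock \cite{daz} consider the smoothed potentials
\[
G_T^t(x)=-T\log\int_{\R^d}\exp\Big(-\frac{G(x')+|x-x'|^2/(2t)}{T}\Big)dx'
\]
with temperature $T>0$, and their limit $G_0^t(x)=\min_{x'}G(x')+|x-x'|^2/(2t)$, the Moreau envelope. Annealed Langevin sampling at temperature $T$ is the iteration
\begin{equation}\label{eq:alg}
X_{k+1}=X_k-\tau_k\nabla F(X_k)-\tau_k\nabla G_T^{t_k}(X_k)+\sqrt{2\tau_k}\,Z_k,\qquad k=0,\dots,n-1,
\end{equation}
with $t_0\geq t_1\geq\dots$ and independent standard Gaussian vectors $Z_k$. For $T=1$ it uses the score of the noised prior \cite{song}. For $T=0$ it is \emph{diffusion at absolute zero} (DAZ), and for $T=0$ with constant parameters it is MYULA \cite{myula}.

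Both high-dimensional experiments in \cite{daz} are of the form \eqref{eq:model}, and the reported advantage of DAZ over MYULA is attributed to the large early steps. We ask how large this advantage can be if the schedule is chosen optimally. Our answers concern piecewise constant signals of width $N\asymp\sigma\lambda$, large $\sigma\lambda$, and the schedules and initializations of Assumption~\ref{ass:alg}.
\begin{enumerate}
\item For a single noisy edge, on a chain or an image, DAZ needs $\Omega(\sigma^2\lambda^2)$ steps to make the error of the mean a small multiple of $\sigma$ per pixel. It needs as many to make the average marginal total variation error used in \cite{daz} small (Theorem~\ref{thm:edge}).
\item For each $\varepsilon>0$ there are noise-free three-level signals on a chain for which, at any $T\in[0,1]$, the error of the mean stays above $(1-\sqrt T-\varepsilon)\sigma$ for $\Omega(\sigma^2\lambda^2)$ steps (Theorem~\ref{thm:plateau}). The MAP estimate has error at most $\sigma$, so during this time DAZ hardly improves on optimization.
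\item On these data, any fixed accuracy $\varepsilon\sigma$ per pixel in Wasserstein distance, and hence for the mean, is reached by MYULA in $O(\sigma^2\lambda^2)$ steps and at $T=1$ in $O(1)$ steps (Proposition~\ref{prop:upper}).
\end{enumerate}
The reason is that the proximal map of total variation removes almost all of a white noise of variance $t\gg\lambda^{-2}$. The injected noise then no longer heats the large scales of the image, and these fall to the temperature $T$ of the potential. At $T=0$ they stay piecewise constant, whereas the posterior mean is not.

\subsection{Moreau Envelopes and Annealed Langevin Sampling}
Ergodicity of DAZ at each fixed level is proved in \cite{dazj}, and convergence of the whole annealed chain, for smooth potentials, in \cite{hz}. Complexity bounds for nonsmooth convex potentials appear in \cite{myula,dmm}. Xin and Zhang \cite{xz1,xz2} have since reduced the dependence of MYULA on the inverse accuracy to nearly linear. These are all positive results. Limitations of annealing are known for geometric tempering \cite{chehab}, which is a different path. We know of no earlier lower bound for \eqref{eq:model} that covers arbitrary decreasing Moreau schedules.

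Several ingredients come from elsewhere. That the TV posterior mean lacks the staircasing of the MAP estimate is known from \cite{lassas,louchet}; we need and prove versions at the scale $\sigma$. The description of $\nabla G_T^t$ through a posterior mean is studied in \cite{darbon}. We measure oscillations in Meyer's dual norm \cite{meyer}, and our signals are nonlinear singular vectors in the sense of \cite{benning}. The weak correlation between white noise and functions of small variation underlies risk bounds for TV denoising \cite{hutter}. The upper bounds are short applications of \cite{dmm}. The main new step is Proposition~\ref{prop:cool}, which controls \eqref{eq:alg} far from equilibrium, uniformly over schedules.

\section{Diffusion Below Temperature One}
By \emph{white noise of variance $w\geq0$} we mean a vector with law $\mathcal N(0,wI)$. Throughout we fix $\gamma\in(0,1]$ and impose two assumptions.

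\begin{ass}\label{ass:alg}\
\begin{enumerate}
\item $T\in[0,1]$, and the sequence $t_0\geq\dots\geq t_{n-1}>0$ is deterministic.
\item The step sizes $\tau_k>0$ are deterministic, $\tau_k(t_k^{-1}+2\sigma^{-2})\leq2$, and $\tau_k\leq(2-\gamma)t_k$.
\item $X_0$ is $\alpha y$, for some $\alpha\in[0,1]$, plus independent white noise of variance in $[0,\sigma^2]$.
\end{enumerate}
\end{ass}

With $L_k=t_k^{-1}+\sigma^{-2}$, the first step size condition is the classical range $\tau_k\leq2/(L_k+\sigma^{-2})$. Both conditions hold if $\tau_k\leq1/L_k$. Values of $t_k$ may be repeated, so inner loops of any length are allowed, and $t_k$ may drop arbitrarily fast.

\begin{ass}\label{ass:data}
$J\geq2$ is an integer, $N$ is a multiple of $2J$, and $JN\leq\sigma\lambda\leq2JN$. Put $\ell=N/J$. Let $h$ be $-1$ on the first $\ell$ columns, $+1$ on the last $\ell$ columns, and $0$ elsewhere. The data are
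\[
y=2x^*+\zeta,\qquad x^*=\sigma^2\lambda h/\ell,
\]
where $\zeta$ is white noise of variance in $[0,\sigma^2]$, independent of the $Z_k$.
\end{ass}

Such an $N$ exists whenever $\sigma\lambda\geq2J^2$. For $J=2$ the signal is one edge, of height between $16\sigma$ and $32\sigma$.

For random vectors we use the per-pixel quantities
\[
\ip pq=\tfrac1d\E[p\cdot q],\qquad\|p\|^2=\ip pp,\qquad\|p\|_1=\tfrac1d\E|p|_1,\qquad\Gc(p)=\tfrac1d\E\,G(p),
\]
where expectations include $\zeta$. We write $[s]_r=\max\{-r,\min\{s,r\}\}$, applied entrywise to vectors.

The substitution $x\mapsto\lambda x$ turns $(\sigma,\lambda,t,\tau)$ into $(\sigma\lambda,1,\lambda^2t,\lambda^2\tau)$. \emph{In all lemmas and proofs, and in Proposition~\ref{prop:cool}, we therefore take $\lambda=1$.} The letter $C$ denotes constants depending only on $J$. Below, $\eta\in(0,1/10]$ is a tolerance. The phrase ``for large $\sigma$'' and the symbol $o(\cdot)$ refer to fixed $J,\gamma,\eta$ and are uniform in everything else.

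Let $K=\{g:g\cdot x\leq G(x)\text{ for all }x\}$, a symmetric convex set. If $p\in rK$ almost surely, then $|\ip pq|\leq r\Gc(q)$. Note also that $\Gc(q)\leq4\|q\|$ and $\sigma/\ell\leq2J^2$.

\subsection{Comparison with the Noise-Free Iteration}
\begin{lemma}\label{lem:grad}
Let $g=\nabla G_T^t(x)$ and $V=x-tg$. Then $g\in K$ and $g\cdot V\geq G(V)-Td$.
\end{lemma}
\begin{proof}
For $T=0$ we have $V=\prox_{tG}(x)$ and $g\in\partial G(V)$, and $G$ is a seminorm. For $T>0$ let $\xi$ have density proportional to $\exp(-(G(\xi)+|x-\xi|^2/(2t))/T)$. Then $V=\E\xi$. Integration by parts against constant fields gives $g=\E\nabla G(\xi)\in K$. Against the field $\xi-V$ it gives $\E G(\xi)-g\cdot V+\E|\xi-V|^2/t=Td$. Finally, $\E G(\xi)\geq G(V)$.
\end{proof}

Write $g_k,V_k$ for these quantities at $(X_k,t_k)$. Let $\bar x_k,\bar g_k,\bar V_k$ be their deterministic counterparts, obtained by setting $T$, $\zeta$, the $Z_k$ and the initial noise to zero.

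On each row, summation by parts gives $\sum_jh_jx_j=\sum_j\min\{j,\ell,N-j\}(x_{j+1}-x_j)$. Thus $h/\ell\in K$. Since $h\cdot h/\ell=G(h)$, we have $h/\ell\in\partial G(h)$, and so $\nabla G_0^t(\beta h)=[\beta/t]_{1/\ell}\,h$ for $\beta\in\R$. As $\tau_k\leq\sigma^2$, the point $\bar x_{k+1}$ is a convex combination of $\bar x_k$ and $2x^*-\sigma^2\bar g_k$. By induction,
\begin{equation}\label{eq:bar}
\bar x_k=\beta_kh,\qquad|\beta_k|\leq3\sigma^2/\ell,\qquad\Gc(\bar V_k)\leq\Gc(\bar x_k)\leq C,\qquad\|\bar g_k\|\leq C/\sigma.
\end{equation}
Define $\theta_k=\tau_k/t_k\in(0,2-\gamma]$ and
\[
u_k=X_k-\bar x_k,\qquad v_k=V_k-\bar V_k,\qquad z_k=u_k-v_k=t_k(g_k-\bar g_k),\qquad D_k=T+\ip{v_k}{z_k}/t_k.
\]
We often drop the index $k$. The difference of the two iterations is
\begin{equation}\label{eq:rec}
u_{k+1}=u-\theta z-\frac{\tau}{\sigma^2}(u-\zeta)+\sqrt{2\tau}\,Z.
\end{equation}

\begin{lemma}\label{lem:basic}
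The following hold at every step.
\begin{enumerate}
\item $D\geq0$, $\ \Gc(v)\leq D+C(1+\|v\|/\sigma)$, and $\|v\|\leq\|u\|+\sqrt{2t}$.
\item If $\|e\|\leq R$ and $\ip v{e-v}\geq-bt$, where $R>0$ and $b\geq0$, then
\[
\|(1-\tau/\sigma^2)e-\theta(e-v)\|\leq(1-\tau/\sigma^2)R+\tau b/R.
\]
\item $\|u_k\|\leq3\sigma$ for all $k\leq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Lemma~\ref{lem:grad} gives $\ip vg\geq\Gc(V)-\Gc(\bar V)-T$, and convexity gives $\ip v{\bar g}\leq\Gc(V)-\Gc(\bar V)$. Hence $D\geq0$ and
$\Gc(v)\leq\Gc(V)+\Gc(\bar V)\leq D+\ip v{\bar g}+2\Gc(\bar V)$.
Now use \eqref{eq:bar}. The last claim follows from $\|u\|^2=\|v\|^2+\|z\|^2+2t(D-T)$.

2) We have $\|v-e/2\|^2=\|e\|^2/4-\ip v{e-v}\leq(R/2+bt/R)^2$. The vector in question equals $(1-\tau/\sigma^2-\theta/2)e+\theta(v-e/2)$. The first step size condition gives $|1-\tau/\sigma^2-\theta/2|+\theta/2\leq1-\tau/\sigma^2$.

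3) The bound holds at $k=0$. If it holds at $k$, apply 2) with $e=u$, $R=3\sigma$ and $b=1$. With $s=\tau/\sigma^2\leq1$, \eqref{eq:rec} yields $\|u_{k+1}\|^2\leq\sigma^2(3-5s/3)^2+2s\sigma^2\leq9\sigma^2$.
\end{proof}

For an integer $1\leq a\leq N$, cut each row into segments with lengths in $[a,2a]$. Let $\Pi$ be the orthogonal projection that averages over each segment. Then
\begin{equation}\label{eq:block}
\operatorname{rank}\Pi\leq d/a,\qquad|x-\Pi x|_1\leq2a\,G(x).
\end{equation}

\begin{lemma}\label{lem:white}
Let $W$ be white noise of variance $w$. There is a random $\psi\in2a^{3/2}\sqrt w\,K$ with $\|\psi\|\leq\sqrt w$ and $\|W-\psi\|\leq2\sqrt{w/a}$. For every square integrable $q$, however it depends on $W$,
\begin{align}
|\ip qW|&\leq2\sqrt w\,\big(a^{-1/2}\|q\|+a^{3/2}\Gc(q)\big),\label{eq:w1}\\
\|W+q\|&\geq(1-2a^{-1/2})\sqrt w-2a^{3/2}\Gc(q).\label{eq:w2}
\end{align}
\end{lemma}
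\begin{proof}
By scaling let $w=1$. Take $\psi=(I-\Pi)[W]_{\sqrt a}$, so that $\|\psi\|\leq1$. By \eqref{eq:block}, $\psi\cdot x\leq\sqrt a\,|x-\Pi x|_1\leq2a^{3/2}G(x)$. Since $(|s|-r)_+\leq s^2/(4r)$,
\[
\|W-\psi\|\leq\|\Pi W\|+\|W-[W]_{\sqrt a}\|\leq2a^{-1/2}.
\]
Splitting $W=(W-\psi)+\psi$ gives \eqref{eq:w1}, and $\|W+q\|\geq\ip{W+q}\psi$ gives \eqref{eq:w2}.
\end{proof}

Take $a=\lceil\sqrt\sigma\rceil$ in \eqref{eq:w1} and use Lemma~\ref{lem:basic}. For large $\sigma$ and any white noise $W$ of variance at most $3\sigma^2$ we obtain
\begin{equation}\label{eq:corr}
|\ip vW|\leq C\sigma^{7/4}\big(1+D+\sqrt t/\sigma\big).
\end{equation}

\subsection{Cooling of the Large Scales}
Put $s_1=\sigma^{15/8}$ and $s_2=\sigma^{31/16}$. For $t<s_1$, Lemma~\ref{lem:basic} gives $\Gc(v)\leq D+C$.

\begin{lemma}\label{lem:energy}
For large $\sigma$, every step with $t<s_1$ satisfies
\begin{equation}\label{eq:energy}
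\|u_{k+1}\|^2\leq\Big(1-\frac{2\tau}{\sigma^2}\Big)\|u\|^2+2\tau(1+T+\eta)-\tau D-(1-\eta)\theta(2-\theta)\|z\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Expand \eqref{eq:rec}, using the independence of $Z$ and $\|u-\zeta\|\leq4\sigma$:
\[
\|u_{k+1}\|^2\leq\|u\|^2-\theta(2-\theta)\|z\|^2-2\tau(D-T)+2\tau+\frac{2\tau}{\sigma^2}\big(-\|u\|^2+\ip v\zeta+9\sigma\|z\|\big)+\frac{16\tau^2}{\sigma^2}.
\]
By \eqref{eq:corr}, $|\ip v\zeta|/\sigma^2\leq C\sigma^{-1/4}(1+D)$. Young's inequality gives
\[
18\tau\|z\|/\sigma\leq\eta\theta(2-\theta)\|z\|^2+81\tau t/(\eta\gamma\sigma^2).
\]
The claim follows because $t$ and $\tau$ are $o(\sigma^2)$.
\end{proof}

In the term $2\tau(1+T+\eta)$, the summand $1$ is the injected heat. We now show that the last term of \eqref{eq:energy} takes it out again unless $t$ is small. Let
\[
S(s)=\sum_{k<n:\ t_k<s}\tau_k\ \leq\ 2sn
\]
be the time that the schedule spends below the level $s$.

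\begin{proposition}\label{prop:cool}
There is $t_*=t_*(J,\gamma,\eta)$ such that, for large $\sigma$, the condition $S(t_*)\leq\eta\sigma^2$ implies
\[
X_n=\bar x_n+A+B,\qquad\|A\|^2\leq(T+12\eta)\sigma^2,\qquad B\in\eta\sigma^2K\ \text{ almost surely}.
\]
\end{proposition}
\begin{proof}
Set $t_n=t_{n-1}$ and $R=\sigma\sqrt{T+\eta}$. Let $k_1$ be the first index with $t_k<s_1$, or $n$ if there is none.

\emph{Step 1: the largest parameters leave white noise.} For $k<k_1$ define
\[
W_0=u_0,\qquad W_{k+1}=(1-\tau/\sigma^2-\theta)W_k+\tau\zeta/\sigma^2+\sqrt{2\tau}\,Z_k.
\]
We have $|1-\tau/\sigma^2-\theta|\leq1-\tau/\sigma^2$. By induction, $W_k$ is a multiple of $\zeta$ with coefficient in $[-1,1]$ plus independent white noise of variance at most $2\sigma^2$. So \eqref{eq:corr} applies to $W_k$. The remainder $e_k=u_k-W_k$ satisfies $e_0=0$ and $e_{k+1}=(1-\tau/\sigma^2)e-\theta(e-v)$. Since $t\geq s_1$, for large $\sigma$,
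\[
\ip v{e-v}=t(D-T)-\ip vW\geq-(T+\eta)t.
\]
Part 2) of Lemma~\ref{lem:basic} now gives $\|e_k\|\leq R$ for all $k\leq k_1$.

\emph{Step 2: this noise is removed, unless the run ends first.} For $k\geq k_1$ let $r_k=\sum_{k_1\leq j<k}\tau_j$. Take $\psi$ from Lemma~\ref{lem:white} for $W_{k_1}$ and $a=\lceil\sqrt\sigma\rceil$. Write $u_k=A_k+B_k$, where
\begin{align*}
A_{k_1}&=u_{k_1}-\psi,&A_{k+1}&=(1-\tau/\sigma^2)A_k+\tau\zeta/\sigma^2+\sqrt{2\tau}\,Z_k,\\
B_{k_1}&=\psi,&B_{k+1}&=(1-\tau/\sigma^2)B_k-\tau(g_k-\bar g_k).
\end{align*}
As long as $r_k\leq s_2$ we have, for large $\sigma$,
\[
\|A_k\|\leq R+C\sigma^{3/4}+r_k/\sigma+\sqrt{2r_k}\leq R+\eta\sigma,\qquad B_k\in(s_1+2r_k)K\subset\eta\sigma^2K.
\]
Note that $(R+2\eta\sigma)^2\leq(T+6\eta)\sigma^2$. So the proposition is proved if $r_n\leq s_2$.

Assume $r_n>s_2$ and let $\mathcal I=\{k\geq k_1:r_k\leq s_2\}$. We claim that $\|u_{k_2}\|\leq R+2\eta\sigma$ for some $k_2\in\mathcal I$. For $k\in\mathcal I$,
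\begin{align*}
\|u\|^2&=\ip uz+\ip{A_k}v+\ip{B_k}v\\
&\leq\|z\|^2+tD+(R+\eta\sigma)(\|u\|+\sqrt{2t})+(s_1+2r_k)(D+C).
\end{align*}
If the claim fails, then for every $k\in\mathcal I$,
\[
\eta^2\sigma^2\leq\|u\|(\|u\|-R-\eta\sigma)\leq2(s_1+r_k)\big(D+\|z\|^2/t\big)+o(\sigma^2).
\]
On the other hand, summing \eqref{eq:energy} over $\mathcal I$ gives
\[
\frac\gamma2\sum_{k\in\mathcal I}\tau_k\big(D_k+\|z_k\|^2/t_k\big)\leq9\sigma^2+5(s_2+2s_1)\leq10\sigma^2.
\]
Together these imply
\[
\frac{80}{\gamma\eta^2}\geq\sum_{k\in\mathcal I}\frac{\tau_k}{s_1+r_k}\geq\int_0^{s_2}\frac{dr}{s_1+r}\geq\frac{\log\sigma}{16},
\]
which is false for large $\sigma$. This proves the claim, and $\|u_{k_2}\|^2\leq(T+6\eta)\sigma^2$.

\emph{Step 3: new noise is absorbed.} Let $k_3$ be the first index $k\geq k_2$ with $t_k<t_*$, or $n$ if there is none. We fix $t_*$ below. For $k_2\leq k\leq k_3$ redefine
\[
W_{k_2}=0,\qquad W_{k+1}=(1-\theta)W_k+\sqrt{2\tau}\,Z_k,\qquad e_k=u_k-W_k.
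\]
Then $W_k$ is white noise of some variance $w_k$, and $e_{k+1}=(1-\theta)e+\theta v-\tau(u-\zeta)/\sigma^2$. Since $|1-\theta|\leq1-\gamma\theta/2$,
\begin{equation}\label{eq:Ge}
\Gc(e_{k+1})\leq(1-\gamma\theta/2)\Gc(e)+\theta\Gc(v)+16\tau/\sigma.
\end{equation}
For any $s\geq t$, the map $w\mapsto(1-\theta)^2w+2\tau$ preserves $[0,2s/\gamma]$. Thus $w_k\leq2s_1/\gamma$, and $\Gc(e_k)\leq4\|e_k\|\leq16\sigma$ for large $\sigma$.

After a sudden drop of $t_k$, the variance $w_k$ can be much larger than $t_k$. We therefore truncate it:
\[
\omega_{k_2}=0,\qquad\omega_{k+1}=\min\{(1-\theta)^2\omega_k+2\tau,\ 2t_{k+1}/\gamma\}.
\]
Then $\omega_k\leq\min\{w_k,2t_k/\gamma\}$. The first entry of the minimum is at most $2t_k/\gamma$, so
\begin{equation}\label{eq:omega}
\omega_{k+1}-\omega_k+\theta(2-\theta)\omega_k\geq2\tau-2(t_k-t_{k+1})/\gamma.
\end{equation}
Apply \eqref{eq:w2} to $z=W+(e-v)$ with $a=\lceil4/\eta^2\rceil$. It gives $\|z\|\geq(1-\eta)\sqrt\omega-2a^{3/2}\Gc(e-v)$, and hence $\|z\|^2\geq(1-2\eta)\omega-4a^{3/2}\sqrt\omega\,\Gc(e-v)$. With $\kappa=8a^{3/2}\sqrt{2/\gamma}$ we get
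\begin{equation}\label{eq:absorb}
(1-\eta)\theta(2-\theta)\|z\|^2\geq(1-3\eta)\theta(2-\theta)\omega-\kappa\theta\sqrt t\,\big(\Gc(e)+\Gc(v)\big).
\end{equation}
Consider the Lyapunov function
\[
\Phi_k=\|u_k\|^2-(1-3\eta)\omega_k+\frac{2t_k}\gamma+\frac{2\kappa}\gamma\sqrt{t_k}\,\Gc(e_k).
\]
For large $\sigma$ we have $0\leq\Phi_k-\|u_k\|^2\leq\eta\sigma^2$. Combine \eqref{eq:energy}--\eqref{eq:absorb} with $t_{k+1}\leq t_k$. The terms in $\Gc(e)$ cancel, and
\[
\Phi_{k+1}-\Phi_k\leq-\frac{2\tau}{\sigma^2}\|u\|^2+2\tau(T+4\eta)-\tau D+\frac{3\kappa\tau}{\gamma\sqrt t}(D+C)+\frac{32\kappa\tau\sqrt t}{\gamma\sigma}.
\]
Choose $t_*$ so that $3\kappa(1+C)/(\gamma\sqrt{t_*})\leq\eta$. For $k_2\leq k<k_3$ and large $\sigma$, the last three terms then sum to at most $2\eta\tau$. Therefore
\[
\Phi_{k+1}\leq(1-2\tau/\sigma^2)\Phi_k+2\tau(T+6\eta).
\]
Since $2\tau\leq\sigma^2$ and $\Phi_{k_2}\leq(T+7\eta)\sigma^2$, we conclude that $\|u_{k_3}\|^2\leq(T+7\eta)\sigma^2$.

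\emph{Step 4: little time remains.} By \eqref{eq:energy}, each step from $k_3$ on increases $\|u\|^2$ by at most $5\tau$. These steps have total length at most $S(t_*)\leq\eta\sigma^2$. Take $A=u_n$ and $B=0$.
\end{proof}

\begin{remark}
The gradient $g_k$ entered only through the two conclusions of Lemma~\ref{lem:grad}. For $g\in K$, the number $G(V)-g\cdot V$ is the duality gap of the proximal problem at $(V,g)$. Hence Proposition~\ref{prop:cool} and both theorems below also cover DAZ with a dual solver for the prox that is stopped at gap at most $Td$.
\end{remark}

\section{Lower Bounds for TV-L2 Denoising}
Given $y$, let $Y\sim\pi$, and put $m=\E[Y\mid y]$ and $m_n=\E[X_n\mid y]$. It remains to show that $m$ is far from every multiple of $h$.

We use two standard facts, both conditionally on $y$. The first is integration by parts, $\E[\varphi(Y)\cdot\nabla U(Y)]=\E\operatorname{div}\varphi(Y)$ for Lipschitz fields $\varphi$. The second is the Poincar\'e inequality $\operatorname{Var}f(Y)\leq\sigma^2\E|\nabla f(Y)|^2$, valid because $U$ is $\sigma^{-2}$-strongly convex \cite{bgl}. Applied to a centered linear function and to its square, it gives
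\begin{equation}\label{eq:mom}
\E(b\cdot(Y-m))^2\leq\sigma^2|b|^2,\qquad\E(b\cdot(Y-m))^4\leq5\sigma^4|b|^4\qquad(b\in\R^d).
\end{equation}

\begin{lemma}\label{lem:post}
We have $\|Y-x^*\|\leq2\sigma$, $\ \Gc(m)\leq\Gc(Y)\leq C$, and $\|Y-m\|=o(\sigma)$. If $\zeta=0$, then $x^*$ is the MAP estimate and $\|Y-x^*\|\leq\sigma$.
\end{lemma}
\begin{proof}
Recall that $h/\ell\in\partial G(x^*)$, which identifies the MAP estimate for $\zeta=0$. Almost surely,
\begin{equation}\label{eq:gradU}
\nabla U(Y)=(Y-x^*-\zeta)/\sigma^2+\nabla G(Y)-h/\ell.
\end{equation}
Put $\rho=\|Y-x^*\|/\sigma$. Integration by parts and convexity give
\[
1=\ip{Y-x^*}{\nabla U(Y)}\geq\rho^2-\rho\|\zeta\|/\sigma+\big(\Gc(Y)-\Gc(x^*)-\ip{Y-x^*}{h/\ell}\big).
\]
The last bracket is nonnegative, which yields the bounds on $\rho$. It is at most $5/4$, which yields $\Gc(Y)\leq C$. Jensen's inequality gives $\Gc(m)\leq\Gc(Y)$.

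By \eqref{eq:block} and \eqref{eq:mom} with $a=\lceil\sigma^{2/3}\rceil$, we have $\|Y-m\|_1\leq\sigma a^{-1/2}+4a\Gc(Y)\leq C\sigma^{2/3}$. H\"older's inequality then gives $\|Y-m\|^2\leq\|Y-m\|_1^{2/3}(5\sigma^4)^{1/3}\leq C\sigma^{16/9}$.
\end{proof}

\subsection{An Edge in an Image}
The next proof combines a reflection with a slowly varying shift, in the spirit of Mermin--Wagner arguments \cite{pfister}.

\begin{lemma}\label{lem:edge}
Let $J=2$. There is an absolute constant $c_1>0$ such that $\|Y-\beta h\|_1\geq c_1\sigma$ for every $\beta\in\R$.
\end{lemma}
\begin{proof}
Let $\xi=Y-\beta h$ and $\|\xi\|_1=\rho\sigma$, where we may assume $\rho\leq1$. Here $\sigma^2/\ell\in[4\sigma,8\sigma]$, and Lemma~\ref{lem:post} gives $|\beta-\sigma^2/\ell|\leq3\sigma$. Hence
\[
\|\xi\|\leq5\sigma,\qquad y-Y=bh+\zeta-\xi\quad\text{with}\quad b=2\sigma^2/\ell-\beta\in[\sigma,11\sigma].
\]
By averaging, some column $j_0\in(N/2,3N/4]$ satisfies $\sum_{i\text{ in column }j_0}\E|\xi_i|\leq4\rho\sigma d/N\leq16\rho d$. Let $\phi$ equal $(j-3N/4)_+$ in column $j$. Then $0\leq\phi\leq\sigma$ and $\ip h\phi\geq N/32\geq\sigma/128$.

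For $\delta\in(0,1]$, let $\mathcal R$ replace $x_i$ by $2\beta-x_i+\delta\phi_i$ in all columns $j>j_0$ and leave the other pixels unchanged. This bijection preserves Lebesgue measure. So $\E e^{U(Y)-U(\mathcal RY)}=1$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[U(\mathcal RY)-U(Y)]\geq0.
\end{equation}

We first estimate the change in $G$. The vectors $\mathcal RY$ and $Y-\delta\phi$ have the same absolute differences, except between columns $j_0$ and $j_0+1$. There the excess is at most $2|\xi_i|$, with $i$ in column $j_0$. Thus $\Gc(\mathcal RY)\leq\Gc(Y-\delta\phi)+32\rho$. For an edge with $\phi_{i'}-\phi_i=1$ put $\Delta=Y_{i'}-Y_i$. Almost surely,
\[
|\Delta-\delta|\leq|\Delta|-\delta\sign\Delta+2\delta\one_{0<\Delta<\delta}.
\]
Integration by parts gives
\[
\Pb(0<\Delta<\delta)=\E[\min\{\Delta_+,\delta\}\,\partial_{i'}U(Y)]\leq\delta\,\E|\partial_{i'}U(Y)|.
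\]
Moreover $\|\nabla U(Y)\|\leq C$, and $\E\nabla U(Y)=0$ implies $\ip{\nabla G(Y)}\phi=\ip{y-Y}\phi/\sigma^2\geq1/128-\rho$. Summing over edges,
\[
\Gc(\mathcal RY)-\Gc(Y)\leq-\delta/128+C\delta^2+C\rho.
\]

For the change in $F$, summing over the pixels in columns $j>j_0$,
\[
\frac1d\E[F(\mathcal RY)-F(Y)]=\frac1{2\sigma^2d}\E\sum_i(\delta\phi_i-2\xi_i)(\delta\phi_i-2b-2\zeta_i)\leq C\delta^2+C\sqrt\rho.
\]
Here we used $b\phi_i\geq0$, $\E\zeta_i=0$, and the H\"older bound $d^{-1}\E\sum_i|\xi_i\zeta_i|\leq3^{1/4}\sigma\|\xi\|_1^{1/2}\|\xi\|^{1/2}$.

Now \eqref{eq:jensen} gives $\delta/128\leq C\delta^2+C\sqrt\rho$. Choosing a small absolute $\delta$ bounds $\rho$ from below.
\end{proof}

Let $\mathrm{MTV}_n$ be the total variation distance between the laws of $(X_n)_i$ and $Y_i$ given $y$, averaged over the pixels $i$ and over $\zeta$. For fixed $y$ this is the error plotted in the TV-L2 experiments of \cite{daz}.

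\begin{theorem}\label{thm:edge}
There are absolute constants $T_0,c_0>0$, and constants $c,\Lambda>0$ depending only on $\gamma$, with the following property. Let Assumptions~\ref{ass:alg} and~\ref{ass:data} hold with $J=2$, any $N'\geq1$, $T\leq T_0$ and $\sigma\lambda\geq\Lambda$. If
\begin{equation}\label{eq:short}
n\leq c\,\sigma^2\lambda^2\qquad\text{or}\qquad S(\Lambda/\lambda^2)\leq c\,\sigma^2,
\end{equation}
then $\|m_n-m\|\geq\|m_n-m\|_1\geq c_0\sigma$ and $\mathrm{MTV}_n\geq c_0$.
\end{theorem}
\begin{proof}
Given $\eta$, take $\Lambda\geq t_*$ large and $c=\min\{\eta,\eta/(2t_*)\}$. Then either condition in \eqref{eq:short} makes Proposition~\ref{prop:cool} applicable. Put $p=m-\bar x_n$. By \eqref{eq:bar} and Lemma~\ref{lem:post}, $\Gc(p)\leq C$. For any square integrable $\phi$ that is a function of $y$,
\begin{equation}\label{eq:test}
\ip{m-m_n}\phi=\ip{p-A-B}\phi\geq\ip p\phi-\sigma\sqrt{T+12\eta}\,\|\phi\|-\eta\sigma^2\Gc(\phi).
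\end{equation}
Lemmas~\ref{lem:post} and~\ref{lem:edge} give $\|p\|_1\geq c_1\sigma/2$ for large $\sigma$. Take $r=c_1\sigma/4$ and $\phi=[p]_r/r$. Then $|\phi_i|\leq1$, $\ip p\phi\geq\|p\|_1-r\geq r$ and $\Gc(\phi)\leq C/\sigma$. For small absolute $T_0$ and $\eta$, \eqref{eq:test} yields $\|m-m_n\|_1\geq c_1\sigma/8$.

For each $i$ and $y$, couple the two marginals so that they differ with probability equal to their total variation distance. The Cauchy--Schwarz inequality, \eqref{eq:bar} and Lemmas~\ref{lem:basic} and~\ref{lem:post} give
\[
\|m-m_n\|_1\leq\sqrt{\mathrm{MTV}_n}\,(\|X_n\|+\|Y\|)\leq C\sigma\sqrt{\mathrm{MTV}_n}.\qedhere
\]
\end{proof}

The second condition in \eqref{eq:short} does not restrict $n$. No number of steps with $t_k\geq\Lambda/\lambda^2$ can replace the time that must be spent below this level.

\subsection{A Plateau on a Chain}
For large $J$ the signal is a long plateau between a lower and a higher level. On the plateau the MAP estimate vanishes, while posterior samples are almost increasing. This makes the bound $\|Y-x^*\|\leq\sigma$ nearly an equality.

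\begin{lemma}\label{lem:plateau}
Let $N'=1$, $\zeta=0$ and $J\geq4$. Then $\|Y-\beta h\|^2\geq(1-14J^{-1/3})\sigma^2$ for every $\beta\in\R$.
\end{lemma}
\begin{proof}
Let $\xi=Y-x^*$, so that $\|\xi\|\leq\sigma$. For $\ell\leq j\leq N-\ell$ put
\[
\Delta_j=(Y_j-Y_{j+1})_+,\qquad P_j=\Pb(\Delta_j>0),\qquad f_j=\sigma^{-2}\sum_{i\leq j}\xi_i.
\]
All sums over $j$ are over this range. By \eqref{eq:gradU},
\begin{equation}\label{eq:flux}
\sum_{i\leq j}\partial_iU(Y)=f_j+2\cdot\one_{\Delta_j>0}.
\end{equation}
Taking expectations gives $2P_j=-\E f_j\leq\sqrt{jN}/\sigma\leq1/J$. The symmetry $x_i\mapsto-x_{N+1-i}$ of $\pi$ gives $P_j=P_{N-j}$.

Next we bound the size of the downward jumps. Multiplying \eqref{eq:flux} by $\Delta_j$ and integrating by parts gives $\E[\Delta_j(2+f_j)]=P_j$. Since $|\E f_j|\leq1/2$,
\[
2+f_j\geq1-(|f_j|-1)_+\geq1-\tfrac12(f_j-\E f_j)^2.
\]
By \eqref{eq:mom}, $\E\Delta_j\leq P_j+\frac{\sqrt5}2N\sigma^{-2}(\E\Delta_j^2)^{1/2}$. As $x^*$ is nondecreasing, $\Delta_j\leq|\xi_j|+|\xi_{j+1}|$. Therefore
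\begin{equation}\label{eq:down}
\frac1N\sum_j\E\Delta_j\leq\frac1{2J}+\frac{\sqrt5N}\sigma\leq\frac3J.
\end{equation}

Finally, let $r=J^{1/6}\sigma$ and integrate by parts against
\[
\varphi_i=\chi_i[Y_i]_r,\qquad\chi_i=\min\{1,\ (i-\ell)_+/\ell,\ (N+1-\ell-i)_+/\ell\}.
\]
On the support of $\chi$ we have $h_i=0$ and $Y_i=\xi_i$. Chebyshev's inequality gives $N^{-1}\E\operatorname{div}\varphi\geq1-4/J-J^{-1/3}$. Since $\sum_j(\varphi_{j+1}-\varphi_j)=0$,
\[
\varphi\cdot\nabla G(Y)=2\sum_j\one_{\Delta_j>0}(\varphi_j-\varphi_{j+1})\leq2\sum_j\big(\Delta_j+r|\chi_{j+1}-\chi_j|\one_{\Delta_j>0}\big).
\]
The cutoff has total variation $2$. It changes only where $\min\{j,N-j\}\leq2\ell$, and there $P_j\leq N/(\sigma\sqrt{2J})$. With \eqref{eq:down} this gives $\ip\varphi{\nabla G(Y)}\leq6/J+3J^{-1/3}$. By \eqref{eq:gradU},
\[
\frac{\|Y-\beta h\|^2}{\sigma^2}\geq\frac{\ip\varphi Y}{\sigma^2}=\frac{\E\operatorname{div}\varphi}N-\ip\varphi{\nabla G(Y)}\geq1-\frac{10}J-4J^{-1/3}.\qedhere
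\]
\end{proof}

\begin{theorem}\label{thm:plateau}
For every $\varepsilon\in(0,1)$ there are $J=J(\varepsilon)$ and constants $c,\Lambda>0$ depending only on $\varepsilon,\gamma$ with the following property. Let Assumptions~\ref{ass:alg} and~\ref{ass:data} hold with this $J$, $N'=1$, $\zeta=0$ and $\sigma\lambda\geq\Lambda$. Then \eqref{eq:short} implies
\[
\|m_n-m\|\geq(1-\sqrt T-\varepsilon)\,\sigma.
\]
\end{theorem}
\begin{proof}
Let $p=m-\bar x_n$ again. By Lemmas~\ref{lem:post} and~\ref{lem:plateau} we can fix $J$ such that $\|p\|\geq(1-\varepsilon/2)\sigma$ for large $\sigma$. The derivation of \eqref{eq:test} and of $\Gc(p)\leq C$ applies to every $J$. With $\phi=p/\|p\|$ it gives
\[
\|m_n-m\|\geq\|p\|-\sigma\sqrt{T+12\eta}-C\eta\sigma.
\]
Choose $\eta$ with $\sqrt{12\eta}+C\eta\leq\varepsilon/2$.
\end{proof}

In Theorem~\ref{thm:plateau} the data are deterministic, so the schedule may be tuned with full knowledge of the target. The chain may also start at the MAP estimate $x^*=y/2$.

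\section{Relation to MYULA and to Regular Diffusion}
We now show that the order $\sigma^2\lambda^2$ and the restriction $T<1$ are both sharp for these data. Let $\Wc(X,X')^2$ be the squared Wasserstein-2 distance between the laws of $X$ and $X'$ given $y$, divided by $d$ and averaged over $\zeta$. Then $\|m_n-m\|\leq\Wc(X_n,Y)$.

\begin{proposition}\label{prop:upper}
Let the data and $X_0$ be as in Assumptions~\ref{ass:data} and~\ref{ass:alg}, and let $\varepsilon\in(0,1)$. With $C$ depending only on $J$, we have $\Wc(X_n,Y)\leq C\varepsilon\sigma$ in each of the following cases.
\begin{enumerate}
\item $T=0$, $\ t_k=\tau_k=\varepsilon^2/\lambda^2$, and $n\geq C\sigma^2\lambda^2\varepsilon^{-2}\log(2/\varepsilon)$.
\item $T=1$, $\ t_k=\varepsilon^2\sigma^2$, $\ \tau_k=\varepsilon^4\sigma^2/2$, and $n\geq C\varepsilon^{-4}\log(2/\varepsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
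Both schedules satisfy Assumption~\ref{ass:alg}. By \eqref{eq:bar} and Lemmas~\ref{lem:basic} and~\ref{lem:post}, $\|X_k\|+\|Y\|+\|y\|\leq C\sigma$.

1) The potential $U^t=F+G_0^t$ is $\sigma^{-2}$-strongly convex. Since $G$ is $4\sqrt d$-Lipschitz, $U-8td\leq U^t\leq U$ and $\|\nabla U^t(X_k)\|\leq C$. Put $a_k=\Wc(X_k,Y)^2$ and $b_k=\Wc(X_k-\tau\nabla U^t(X_k),Y)^2$. Expanding the square under an optimal coupling gives
\[
b_k\leq(1-\tau/\sigma^2)a_k-\tfrac{2\tau}d\E[U(X_k)-U(Y)]+C\tau^2.
\]
Let $\mathcal H$ denote the negative differential entropy given $y$. For $k\geq1$, the heat flow inequality \cite[Lemma 5]{dmm} states that
\[
a_k\leq b_{k-1}-\tfrac{2\tau}d\E[\mathcal H(X_k)-\mathcal H(Y)].
\]
The two expectations add up to an averaged relative entropy, which is nonnegative. Thus $b_k\leq b_{k-1}-\tau a_k/\sigma^2+C\tau^2$. Since $|\sqrt{a_k}-\sqrt{b_k}|\leq C\tau$, we get $(1+\tau/(2\sigma^2))b_k\leq b_{k-1}+C\tau^2$. Hence $a_n\leq C\sigma^2\big((1+\tau/(2\sigma^2))^{-n}+\tau\big)$, as required.

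2) The potential $F+G_1^t$ is $\sigma^{-2}$-strongly convex by Pr\'ekopa's theorem. Its gradient is $L$-Lipschitz with $L=t^{-1}+\sigma^{-2}$, and $\tau L\leq\varepsilon^2$. Let $\hat Y$ follow its Gibbs law. For such potentials and $\tau\leq1/L$, \cite[Theorem 9]{dmm} gives
\[
\Wc(X_n,\hat Y)^2\leq(1-\tau/\sigma^2)^n\,\Wc(X_0,\hat Y)^2+2L\tau\sigma^2.
\]
It remains to prove $\Wc(\hat Y,Y)\leq C\varepsilon\sigma$. Let $Y'$ follow \eqref{eq:model} with the same $y$ and with $\sigma^2+t$ in place of $\sigma^2$. Completing the square shows that $\hat Y$ has the law of $Y'+\frac t{\sigma^2+t}(y-Y')$ plus independent white noise of variance at most $t$. The Talagrand and logarithmic Sobolev inequalities for $Y'$ \cite{bgl} bound the Wasserstein distance to its law by $\sigma^2+t$ times the square root of the relative Fisher information. This yields $\Wc(Y,Y')\leq t\sigma^{-2}\|Y-y\|\leq C\varepsilon^2\sigma$. In particular $\|Y'-y\|\leq C\sigma$, and the triangle inequality finishes the proof.
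\end{proof}

Part 2) counts evaluations of the exact score $\nabla G_1^t$. It makes no claim about the cost of computing or learning that score.

\section{Conclusion and Future Work}
On the data considered here, computing the posterior mean to a small fixed multiple of $\sigma$ takes $\Theta(\sigma^2\lambda^2)$ steps under the best admissible DAZ schedule, just as with one fixed Moreau parameter. On the chain, no fixed temperature below one removes the lower bound, while temperature one does.

The results are asymptotic, and the thresholds in the proofs are very large. They do not contradict the gains observed in \cite{daz}, where $\sigma\lambda\leq3$. We have not determined the optimal dependence on the accuracy, and for $\mathrm{MTV}_n$ we prove only the lower bound. Schedules that increase $t_k$ again or adapt to the iterates are not covered. Neither is the limit $\tau_k/t_k\to2$, in which the factor $\theta(2-\theta)$ in \eqref{eq:energy} vanishes. These are natural places to look for a faster method.

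\end{document}
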